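# Wiretap Channels With Independent Noises and Secure Rate-Limited Feedback: When Compressed State Is the Optimal Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a physically degraded wiretap channel, a secure feedback link of rate $R_f$ is best spent on a random key. We study finite channels on which the receiver and the eavesdropper suffer conditionally independent noises instead. We give an upper bound that covers arbitrary interactive feedback, and match it in two settings.

In the first, the receiver sees the input modulo a random subgroup $\Gamma$, a state known only to him, as on erasure and finite-field fading channels. The trivial subgroup has positive probability. The eavesdropper's channel is symmetric, strictly positive and of full row rank, and a public forward link is available. We prove that the secrecy capacity is exactly
$$I(X;Y|Z)+R_f-D_\Gamma(R_f),$$
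where $D_\Gamma$ is a distortion-rate function of the state. This holds for all $R_f$ above a threshold strictly smaller than $H(\Gamma)$, and for every $R_f$ when fades are sufficiently rare. In these cases it confirms the conjecture of Cohen and Cohen that the receiver should feed back a compressed state.

In the second, both channels have error probabilities of order $\epsilon$, a state is known causally at both ends, and there is no public link. Below saturation, we determine the secrecy capacity up to $o(\epsilon\log\frac1\epsilon)$.

## I. Introduction

Most communication links have a return path of limited rate. When privacy is to come from channel noise, the designer must decide what this path should carry.

In Wyner's wiretap channel [2], Alice sends $X$, Bob receives $Y$ and Eve receives $Z$. Suppose that the channel is *physically degraded*, so that $Z$ is a noisy copy of $Y$. Ardestanizadeh *et al.* [5] showed that Bob should then use a secure feedback link to send a fresh key. Cohen and Cohen [1] added a state $S$, known causally to Alice and Bob, and proved that
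$$C_s\le\max_{p(x|s)}\min\{I(X;Y|Z,S)+H(S|Z)+R_f,\ I(X;Y|S)\},\tag{1}$$
with equality for physically degraded channels. They also considered a state known only to Bob. For a link too slow to carry that state losslessly, they conjectured that Bob should feed back a compressed version of it [1, Sec. VII-D].

An eavesdropper with her own receiver has her own noise. Bob can then gain more by reporting which symbols he received well than by sending a key. The difficulty is to limit this gain. His feedback may depend on the received symbols as well as on the state, and Alice may adapt to it over any number of rounds.

### Main Contribution

We assume throughout that Bob's and Eve's outputs are independent given the input and the common state. We obtain two capacity results.

Theorem 3 is exact. It concerns finite-group fading channels with a state known only to Bob and a noiseless state of positive probability. It assumes a public forward link and a symmetric, strictly positive, full-rank channel to Eve. The capacity falls short of $I(X;Y|Z)+R_f$ by precisely a distortion-rate function of the state, with an explicit distortion measure. We prove this for all feedback rates above a threshold smaller than the state entropy, and for all feedback rates when fades are sufficiently rare. Above the threshold, compressed state is optimal and a fresh key is strictly worse. To our knowledge, no secrecy capacity with rate-limited feedback was previously known in which the feedback is a lossy description of the state.

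Theorem 4 is asymptotic and needs no public link or symmetry. For low-noise channels with causal state at both ends, below saturation, it gives the capacity as $H(S)+R_f+(\Phi+o(1))\epsilon\log\frac1\epsilon$ with an explicit $\Phi$.

Section II defines the model and Section III reviews earlier work. Section IV states the results. Sections V and VI prove the direct and converse parts. Section VII treats special cases, and Section VIII concludes.

## II. Problem Formulation

Alphabets are finite and logarithms are natural. We write $h(\cdot)$ for binary entropy, $d(\cdot\|\cdot)$ for binary divergence, and $|\cdot|$ for the $\ell_1$ norm of a vector or the size of a set. The output law of a channel $V$ with input law $P$ is $PV$.

The states $S_i$ are i.i.d. with law $p(s)$. The channel is memoryless, with
$$p(y,z|x,s)=W(y|x,s)\,V(z|x,s).\tag{2}$$
A state known only to Bob is treated as part of $Y$.

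The message $M$ is uniform on $e^{nR}$ values. At time $i$, the following take place in order.

1. Alice and Bob learn $S_i$.
2. Bob draws $K_i\in\mathcal K_i$ from $p(k_i|y^{i-1},s^i,k^{i-1},l^{i-1})$ and sends it to Alice, unseen by Eve. The alphabets satisfy $\sum_i\log|\mathcal K_i|\le nR_f$.
3. Alice draws $(X_i,L_i)$ from $p(x_i,l_i|m,x^{i-1},l^{i-1},s^i,k^i)$. She sends $X_i$ over the channel and $L_i$ over a noiseless public forward link, heard by Bob and Eve.

Bob decodes from $(Y^n,S^n,K^n,L^n)$. A rate is achievable if the error probability and $\frac1nI(M;Z^n,L^n)$ can both be made to vanish.

The secrecy capacity is denoted by $C_s^{\rm pub}(R_f)$ when the rate of the public link is unrestricted, and by $C_s(R_f)$ when the link is absent. The latter is the model of [1], except that the feedback may also depend on the states Bob has seen.

## III. Related Work

### A. Channel State Information

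Csiszár and Körner [3] solved the general wiretap channel without state or feedback. Chia and El Gamal [6] showed that a state known causally at both ends yields a key of rate $H(S|Z)$. Their bounds meet when Bob's channel is less noisy, among other cases.

### B. Feedback

Ahlswede and Cai [4] studied secure feedback of the entire output. Rate-limited feedback is treated in [5] and [1], and Gohari and Kramer [11] recover the bound of [5] from a dependence balance argument. Kang and Liu [7] found the capacity of a general wiretap channel with a shared key. Their formula shows that a key of rate $R_f$ adds at most $R_f$.

Schemes that combine key generation with Wyner–Ziv coding appear in [8], [9]. Czap *et al.* [10] solved erasure channels with public, lossless state feedback. Vahid [12] used rate-distortion theory to obtain outer bounds for erasure broadcast channels with rate-limited feedback and no secrecy constraint.

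### C. Secret Key Agreement

That discussion can exploit independent noises goes back to Maurer [13] and to Ahlswede and Csiszár [14]. The case $R_f\ge H(\Gamma)$ of Theorem 3 follows from these ideas and (1). The new part is $R_f<H(\Gamma)$.

Csiszár and Narayan [15] solved one-way rate-limited key agreement. Interactive bounds are given in [16]. Rate-limited interaction is studied in [17] for an eavesdropper without side information. Our Theorem 1 is assembled from the methods of [6], [8], [15], [16]. The main new work is in the converses.

## IV. Main Results

### A. Lower Bound

**Theorem 1.** *Assume (2). Take a joint law*
$$p(s)\,p(t)\,p(x|t)\,W(y|x,s)\,V(z|x,s)\,p(a|y,s,t)$$
*and a function $B$ of $(X,A,T)$. Suppose that $I(A;Y|X,S,T)<R_f$, or that $A$ is a function of $(S,T)$. Put*
$$\begin{aligned}R_1&=H(S|Z,T)+R_f+H(B|A,Z,S,T)-H(B|A,Y,S,T),\\R_2&=I(T;Y|S)-H(B|A,Y,S,T).\end{aligned}$$
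*Then $C_s^{\rm pub}(R_f)\ge R_1$ and $C_s(R_f)\ge\min\{R_1,R_2\}$.*

Here $A$ is Bob's report, $B$ is the part of the input that Alice keeps after hearing it, and $T$ carries public data.

### B. Upper Bound

**Theorem 2.** *Assume (2). Let $R$ be achievable, with or without the public link, and let $\delta>0$. There are a joint law*
$$p(s)\,p(x|s)\,W(y|x,s)\,V(z|x,s)\,p(j|x,s,y),$$
*with $J$ finite, and a function $U$ of $J$, such that*
$$I(J;Y|X,S)\le R_f,\qquad R\le H(S|Z)+R_f+\Omega+\delta,$$
*where*
$$\Omega=I(J;Y|U,S)-I(J;Z|U,S)-I(J;Y|X,S).$$
*Without the public link, the same law also satisfies $R\le I(X;Y|S)+\delta$.*

Thus feedback lets the auxiliary variable depend on Bob's noise, by at most $R_f$ nats. The theorem implies (1) for these channels, since
$$\Omega\le I(J,X;Y|Z,S)-I(J;Y|X,S)=I(X;Y|Z,S).$$

### C. Exact Characterization With State at the Decoder

Here there is no common state. Let $\mathcal X$ be a finite abelian group. Let $\mathcal G$ be a family of at least two subgroups, including the trivial subgroup $0$. The decoder's state $\Gamma$ is i.i.d. with support $\mathcal G$, and Bob receives the coset
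$$Y=X+\Gamma.$$
The coset determines $\Gamma$. The family $\{0,\mathcal X\}$ gives the erasure channel. Receiving $(\mathbf H,\mathbf HX)$, for a random matrix $\mathbf H$ over a finite field, reveals the coset with $\Gamma=\ker\mathbf H$.

We make three assumptions on Eve's channel.

- **(V1)** All entries of $V$ are positive.
- **(V2)** The rows $V(\cdot|x)$ are linearly independent.
- **(V3)** The group $\mathcal X$ acts on $\mathcal Z$ so that $V(x'\cdot z\,|\,x+x')=V(z|x)$.

A binary symmetric channel with crossover probability in $(0,\frac12)$ is an example.

For uniform $X$ and subgroups $\gamma,a$, define
$$\iota(\gamma)=I(X;Z|X+\gamma),\qquad \Delta(\gamma,a)=\iota(\gamma)-\iota(a)+\log\frac{|a|}{|a\cap\gamma|}.$$
With $X'=X+(a\cap\gamma)$, the chain rule gives
$$\Delta(\gamma,a)=I(X';Z|X+\gamma)+H(X'|Z,X+a).$$
By (V2), the first term is positive unless $\gamma\subseteq a$. By (V1), the second is positive unless $a\subseteq\gamma$. Hence $\Delta(\gamma,a)\ge0$, with equality exactly when $\gamma=a$. Let
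$$D_\Gamma(R)=\min\{\mathbb E\Delta(\Gamma,A):\ A\in\mathcal G,\ I(\Gamma;A)\le R\}.$$
This function is convex, strictly decreasing on $[0,H(\Gamma)]$, and zero from $H(\Gamma)$ on.

**Theorem 3.** *Consider the channel above under (2) and (V1)–(V3). With $X$ uniform, the identity*
$$C_s^{\rm pub}(R_f)=I(X;Y|Z)+R_f-D_\Gamma(R_f)\tag{3}$$
*holds in each of the following cases.*

*(a) For every law of $\Gamma$, it holds for all $R_f\ge R_0$, for some $R_0<H(\Gamma)$ depending on the channel.*

*(b) If $\Pr(\Gamma\ne0)\le\epsilon_0$, where $\epsilon_0>0$ depends only on $V$ and $\mathcal G$, it holds for all $R_f\ge0$.*

The thresholds come from a compactness argument and are not explicit.

Set $R_0=0$ in case (b). Adding a key shows that $C_s^{\rm pub}(R_0)\ge C_s^{\rm pub}(0)+R_0$. Since $D_\Gamma$ is strictly decreasing,
$$C_s^{\rm pub}(0)+R_f<C_s^{\rm pub}(R_f)<I(X;Y|Z)+R_f\qquad\text{for }R_0<R_f<H(\Gamma).$$
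So on this interval a fresh key is suboptimal and the bound of [5], [1] is loose.

### D. Low-Noise Channels With Causal State

Let $\mathcal Y=\mathcal Z=\mathcal X$. For fixed nonnegative $\alpha$ and $\beta$, let
$$W(y|x,s)=\epsilon\,\alpha(y|x,s),\qquad V(y|x,s)=\epsilon\,\beta(y|x,s)\qquad(y\ne x).$$
Neither channel is assumed better than the other.

**Theorem 4.** *Assume (2). Let $\epsilon\to0$, with $R_f\to\bar R_f$ and $R_f/\epsilon\to\rho\in[0,\infty]$. If $H(S)+\bar R_f<\log|\mathcal X|$, then*
$$C_s(R_f)=H(S)+R_f+(\Phi+o(1))\,\epsilon\log\tfrac1\epsilon,$$
*where*
$$\Phi=\max\sum_{s,\,x,\,y\ne x}p(s)P(x)\,(\beta g-\alpha f).\tag{4}$$
*The maximum is over laws $P$ on $\mathcal X$ and functions $f,g$ of $(s,x,y)$ with values in $[0,1]$, subject to*
$$H(P)\ge H(S)+\bar R_f,\qquad\sum_{s,\,x,\,y\ne x}p(s)P(x)\,\alpha\,d(f\|g)\le\rho,\tag{5}$$
*with the convention $0\cdot\infty=0$.*

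### E. Examples

Let Bob have a binary erasure channel with erasure probability $\epsilon$, and let Eve have a binary symmetric channel with crossover probability $p_z\in(0,\frac12)$. Then $I(X;Y|Z)=(1-\epsilon)h(p_z)$. Reporting a received bit as erased costs distortion $h(p_z)$, and the opposite mistake costs $\log2-h(p_z)$. The two costs are equal at $p_z\approx0.11$. There, in bits, (3) reads
$$C_s^{\rm pub}(R_f)=R_f+\tfrac12\Big[1-\epsilon-h^{-1}\big(h(\epsilon)-R_f\big)\Big],\qquad R_0\le R_f\le h(\epsilon),$$
with $R_0=0$ for small $\epsilon$.

Next, let Bob and Eve have independent binary symmetric channels with the same crossover probability $\epsilon$, with no state and no public link. Then
$$\Phi=\max\{g-f:\ d(f\|g)\le\rho\}\ge1-e^{-\rho}.$$
At $R_f=3\epsilon$, a fresh key gives secrecy rate $3\epsilon$. The capacity is at least $(0.95-o(1))\,\epsilon\log\frac1\epsilon$.

## V. Lower Bound

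### A. Proof of Theorem 1

We use the covering, packing, Markov and joint typicality lemmas of [18]. Fix a positive $R$ below the claimed rate and a small $\delta>0$. Put $R_b=H(B|A,Y,S,T)+\delta$. We send messages $M_1,\dots,M_N$, each of rate $R$, in $N+1$ blocks of length $n$.

**Encoding and feedback.** Each block has its own random codebook of $e^{n(R+R_b)}$ words, drawn i.i.d. from $p(t)$. In block $j$, Alice selects the word $T^n$ with index $O_j$, where $O_1$ is fixed. She sends $X_i\sim p(x|T_i)$.

Bob decodes $O_j$. If $j\le N$, he picks from a Wyner–Ziv codebook a word $A^n$ jointly typical with $(Y^n,S^n,T^n)$. At the start of the next block he feeds back its bin index, of rate $I(A;Y|X,S,T)+\delta$. He fills the rest of the feedback rate with a uniform variable $F$. If $A$ is a function of $(S,T)$, he sends only $F$.

Alice recovers $A^n$ and computes $B^n$. She applies a two-universal hash to $(S^n,A^n,B^n,F)$ to obtain a key of rate $R$. The index $O_{j+1}$ consists of $M_j$ encrypted with this key, together with a random bin index of $B^n$ of rate $R_b$.

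If the public link is present, Alice instead draws $T^n$ i.i.d. and publishes both $T^n$ and $O_j$.

**Decoding.** Without the link, Bob decodes $O_j$ because $R+R_b<I(T;Y|S)$. By the covering and Markov lemmas, the event $\mathcal E$ that all sequences of the block are jointly typical has probability tending to one. By the packing lemma, Alice recovers $A^n$ and Bob recovers $B^n$. Bob then computes the key and decrypts.

**Information leakage.** Consider the ideal system in which Bob is handed the true $T^n$ and Alice the true $A^n$. It differs from the real system with vanishing probability.

In the ideal system, $T^n$ is i.i.d. and independent of the messages and of earlier blocks, because each block has a fresh codebook. Given $(O_j,T^n)$, the unused codewords are independent of everything else. Thus the sequences and keys of different blocks are independent of each other and of the messages.

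Fix a Wyner–Ziv code and a binning of $B^n$ for which the errors above vanish. The joint typicality lemma gives
$$\Pr(s^n,a^n,b^n,f,\mathcal E\mid z^n,t^n)\le e^{-n[H(S|Z,T)+I(A,B;X,Y|Z,S,T)+R_f-I(A;Y|X,S,T)-2\delta]}.$$
By (2),
$$I(A,B;X,Y|Z,S,T)\ge I(A;Y|X,S,T)+H(B|A,Z,S,T).$$
So the probability is at most $e^{-n(R_1+R_b-3\delta)}$.

The bin index of $B^n$ takes $e^{nR_b}$ values. By the leftover hash lemma [19], the key is therefore within
$$\Pr(\mathcal E^c)+e^{-n(R_1-R-3\delta)/2}$$
in total variation of being uniform and independent of $Z^n$, $T^n$, that bin index and the hash function.

Hence the messages are within $o(1)$ in total variation of being independent of Eve's view and the code. Their logarithmic size is $O(n)$, so the leakage is $o(n)$. Select a good code and let $N\to\infty$. ∎

### B. Achievability in Theorem 3

Take $T$ constant, $X$ uniform, $A\sim p(a|\Gamma)$ and $B=X+A$. Then $I(A;Y|X)=I(\Gamma;A)$. For fixed subgroups,
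$$H(X+a|Z)=H(X|Z)-\log|a|+\iota(a),\qquad H(X+a|X+\gamma)=\log\frac{|\gamma|}{|a\cap\gamma|}.$$
Also $I(X;Y|Z)=H(X|Z)-\mathbb E\log|\Gamma|+\mathbb E\iota(\Gamma)$. Therefore
$$R_1=I(X;Y|Z)+R_f-\mathbb E\Delta(\Gamma,A).$$
For $R_f>0$, let $I(\Gamma;A)$ approach $R_f$ from below, or take $A=\Gamma$ if $R_f>H(\Gamma)$. For $R_f=0$, take $A$ constant. Thus the right side of (3) is achievable at every $R_f$.

If $R_f\le H(\Gamma)$, the rate of $F$ is arbitrarily small and $F$ can be omitted. Bob then needs no randomness.

### C. Achievability in Theorem 4

It suffices to treat triples $(P,f,g)$ with $P>0$ and $H(P)>H(S)+\bar R_f$, of the following kinds.

- If $\rho>0$, the functions $f,g$ take values in $(0,1)$ and the second inequality in (5) is strict.
- If $\rho=0$, then $f=g=\mathbf 1\{\beta>\alpha\}$.

Indeed, for $\rho>0$, moving $(f,g)$ slightly toward $(\frac12,\frac12)$ makes all divergences finite and the constraint strict, by convexity. For $\rho=0$, the constraint forces $f=g$ wherever $p(s)P(x)\alpha>0$, so the stated choice is optimal. In both cases we then move $P$ slightly toward the uniform law.

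Let $T\sim P$. Let $X$ equal each symbol other than $T$ with a small fixed probability $\zeta$, and equal $T$ otherwise. Bob's report is a vector of conditionally independent bits $(A_y)_{y\in\mathcal X}$, with $A_T=0$ and, for $y\ne T$,
$$\Pr(A_y=1\mid Y,S,T)=\begin{cases}f(S,T,y),&Y=y,\\ g(S,T,y),&Y\ne y.\end{cases}$$
Let $b(x)=x$ if $A_x=1$, and $b(x)=T$ otherwise. Set $B=b(X)$.

If $\rho=0$, then $A$ is a function of $(S,T)$. If $\rho>0$, compare the law of $A$ with its law when $Y=X$. For small $\zeta$ and $\epsilon$ this gives
$$I(A;Y|X,S,T)\le\epsilon\Big(\sum p(s)P(x)\,\alpha\,d(f\|g)+O(\zeta)\Big)<R_f.$$

Every possible value of $(A,Y,S,T)$ has probability bounded away from zero as $\epsilon\to0$. Its joint probability with any value of $B$ other than $b(Y)$ is a polynomial in $\epsilon$ that vanishes at zero. Hence
$$H(B|A,Y,S,T)=\Pr(B\ne b(Y))\log\tfrac1\epsilon+O(\epsilon),$$
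and likewise with $Z$ in place of $Y$. The two probabilities are
$$\begin{aligned}\Pr(B\ne b(Y))&=\epsilon\Big(\sum p(s)P(x)\,\alpha f+O(\zeta)\Big),\\ \Pr(B\ne b(Z))&=\epsilon\Big(\sum p(s)P(x)\,\beta g+O(\zeta)\Big)+O(\epsilon^2).\end{aligned}$$
Moreover, $H(S|Z,T)\ge H(S)-I(S;Z|X)=H(S)-O(\epsilon)$. So $R_1$ has the claimed expansion, with an error $O(\zeta)$ in the coefficient.

Finally, $R_2\to I(T;X)$, which exceeds $H(S)+\bar R_f=\lim R_1$ for small $\zeta$. Let $\epsilon\to0$ and then $\zeta\to0$.

## VI. Upper Bound

### A. Proof of Theorem 2

Let $G=(M,K^n,L^n,S^n,X^n)$. No action depends on $Z^n$. By (2), the law of $Z^n$ given $(G,Y^n)$ is therefore $\prod_iV(z_i|X_i,S_i)$.

Bob's noise does depend on $G$, through the feedback. The next lemma bounds this dependence and takes the place of the recursive lemmas in [5], [1].

**Lemma 1.**
$$H(K^n|Y^n,S^n,L^n)+\sum_{i=1}^nI(G,Y^{i-1};Y_i|X_i,S_i)\le nR_f.$$

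*Proof.* Let $h_i=H(X_i,L_i|M,X^{i-1},L^{i-1},S^i,K^i)$. Expanding in time order,
$$\begin{aligned}H(G,Y^n)&=H(M,S^n)+\sum_i\big[H(K_i|Y^{i-1},S^i,K^{i-1},L^{i-1})+h_i+H(Y_i|X_i,S_i)\big],\\ H(G)&\le H(M,S^n)+\sum_i\big[\log|\mathcal K_i|+h_i\big].\end{aligned}$$
Subtracting, and using that conditioning reduces entropy,
$$H(Y^n|G)\ge H(K^n|Y^n,S^n,L^n)+\sum_iH(Y_i|X_i,S_i)-nR_f.$$
This is the claim. ∎

Put $U_i=(S^n,L^n,Y^{i-1},Z_{i+1}^n)$ and $J_i=(U_i,M,K^n)$. Then
$$\begin{aligned}nR-o(n)&\overset{(a)}\le H(M|Z^n,L^n)-H(M|K^n,Y^n,S^n,L^n)\\
&\le H(S^n|Z^n)+H(K^n|Y^n,S^n,L^n)\\&\qquad+H(M,K^n|Z^n,S^n,L^n)-H(M,K^n|Y^n,S^n,L^n)\\
&\overset{(b)}=H(S^n|Z^n)+H(K^n|Y^n,S^n,L^n)+\sum_i\big[I(J_i;Y_i|U_i)-I(J_i;Z_i|U_i)\big].\end{aligned}$$
Here (a) uses secrecy and Fano's inequality, and (b) is the sum identity of Csiszár and Körner [3].

Since $Z^n$ and $Y^n$ are independent given $G$,
$$I(J_i;Y_i|X_i,S_i)\le I(G,Y^{i-1};Y_i|X_i,S_i).$$
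Lemma 1 now gives
$$0\le H(K^n|Y^n,S^n,L^n)\le nR_f-\sum_iI(J_i;Y_i|X_i,S_i).$$
Choose the time index uniformly and include it in $U$ and $J$. The resulting law has the stated form, and $H(S^n|Z^n)\le nH(S|Z)$. This proves the first two inequalities.

Without the public link, $S_i$ and $K_i$ are independent of $M$ given Bob's past. Hence
$$nR-o(n)\le\sum_iI(M;Y_i|Y^{i-1},S^i,K^i)\le nI(X;Y|S).\qquad∎$$

### B. Converse for Theorem 3

Let $\pi$ be uniform on $\mathcal X$, and let $\pi_y$ be uniform on the coset $y$. The subscript $\pi$ marks quantities computed for a uniform input. If $P$ is supported on a coset $y$ of $\gamma$, then (V3) gives
$$I_P(X;Z)=\iota(\gamma)-D(PV\|\pi_yV).\tag{6}$$

For $\lambda>0$, call $\mu:\mathcal G\to\mathbb R$ *admissible* if
$$\sum_{\gamma\in\mathcal G}e^{-(\Delta(\gamma,a)+\mu(\gamma))/\lambda}\le1\qquad\text{for all }a\in\mathcal G.$$
The term $\gamma=a$ shows that $\mu\ge0$. Rate-distortion duality [20, Thm. 9.4.1] states that
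$$\varphi(\lambda):=\min_{R\ge0}\,[D_\Gamma(R)+\lambda R]=\max_{\mu\text{ admissible}}[\lambda H(\Gamma)-\mathbb E\mu(\Gamma)].\tag{7}$$

A *cell* is any law $Q$ on pairs $(x,y)$, where $y$ is a coset of a member of $\mathcal G$ and $x\in y$. Under $Q$, the output $Z$ is drawn from $V(\cdot|X)$, and $\Gamma$ denotes the subgroup of $Y$. Define
$$\sigma(Q)=I_Q(X;Y)-I_Q(X;Z)+\mathbb E_Q[\iota(\Gamma)+\mu(\Gamma)]-\lambda H_Q(\Gamma|X).$$

**Lemma 2.** *For each $p_0>0$ there is $\lambda_0=\lambda_0(V,\mathcal G,p_0)>0$ with the following property. Let $\Pr(\Gamma=0)\ge p_0$, let $0<\lambda\le\lambda_0$, and let $\mu$ be admissible. Then every finite mixture of cells $\bar Q=\sum_jp_jQ_j$ satisfies*
$$D(\bar Q_Z\|\pi V)\le D(\bar Q_Y\|\pi W)+\sum_jp_j\,\sigma(Q_j).$$

We first deduce the converse. Take $(U,J)$ from Theorem 2, and let $Q_J$ be the law of $(X,Y)$ given $J$. By the chain rule,
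$$\Omega=[H(Y|U)-H(Y|X)]-[H(Z|U)-H(Z|X)]-I(X;Y|J)+I(X;Z|J).$$
By symmetry, $D(W(\cdot|x)\|\pi W)$ does not depend on $x$. So the first bracket equals $I_\pi(X;Y)-\mathbb ED(P_{Y|U}\|\pi W)$, and the second has the same form. Consequently,
$$\begin{aligned}\Omega={}&I_\pi(X;Y)-I_\pi(X;Z)+\mathbb E[\iota(\Gamma)+\mu(\Gamma)]-\lambda H(\Gamma|X,J)\\&-\mathbb E\big[D(P_{Y|U}\|\pi W)-D(P_{Z|U}\|\pi V)+\sigma(Q_J)\big].\end{aligned}$$
The last expectation is nonnegative, by Lemma 2 applied to each value of $U$. Furthermore,
$$I_\pi(X;Y)-I_\pi(X;Z)+\mathbb E\iota(\Gamma)=I_\pi(X;Y|Z),$$
$$H(\Gamma|X,J)=H(\Gamma)-I(J;Y|X)\ge H(\Gamma)-R_f.$$
Optimizing $\mu$ by (7), we obtain
$$C_s^{\rm pub}(R_f)\le I_\pi(X;Y|Z)+R_f-[\varphi(\lambda)-\lambda R_f],\qquad0<\lambda\le\lambda_0.$$
If $D_\Gamma$ has a supporting line of slope $-\lambda$ at $R_f$, the bracket equals $D_\Gamma(R_f)$ and (3) follows. If $R_f\ge H(\Gamma)$, let $\lambda\to0$. It remains to bound the slopes for $R_f<H(\Gamma)$.

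*Case (a).* Start from $A=\Gamma$, and report one state as another with probability $\eta$. The distortion is $O(\eta)$, while $I(\Gamma;A)$ drops by an amount of order $\eta\log\frac1\eta$. Thus the left derivative of $D_\Gamma$ at $H(\Gamma)$ is zero. By convexity, its slopes lie in $[-\lambda_0,0)$ on some interval $[R_0,H(\Gamma))$.

*Case (b).* Take $p_0=\frac12$, $\lambda=\lambda_0$ and
$$\mu(\gamma)=-\lambda_0\log\Pr(\Gamma=\gamma)-\Delta(\gamma,0).$$
The admissibility sum equals $1$ for $a=0$. For $a\ne0$ it is at most
$$e^{-\Delta(0,a)/\lambda_0}+\epsilon_0\,e^{\max\Delta/\lambda_0},$$
which is below $1$ for small $\epsilon_0\le\frac12$. By (7), $\varphi(\lambda_0)\ge\mathbb E\Delta(\Gamma,0)\ge D_\Gamma(0)$. So a line of slope $-\lambda_0$ supports $D_\Gamma$ at zero, and convexity bounds the slopes at all larger rates. ∎

### C. Proof of Lemma 2

We construct a test function that turns the lemma into an inequality for one cell at a time. We then prove that inequality, first away from its zeros at $\lambda=0$ and then near them.

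Below, $c$ and $C$ are positive constants that depend only on $V$ and $\mathcal G$ and may change from line to line. The symbol $o(1)$ refers to $\lambda\to0$, uniformly in $\mu$, the cells and the law of $\Gamma$.

**Step 1: Reference laws.** Let $\Delta_0=\min_{\gamma\ne a}\Delta(\gamma,a)>0$. For $a\in\mathcal G$, define a law $w_a$ on $\mathcal G$ as follows. If $\mu(a)\le\Delta_0/2$, let
$$w_a(\gamma)\propto e^{-(\Delta(\gamma,a)+\mu(\gamma))/\lambda}.$$
Otherwise let $w_a$ be the point mass at $a$. Put $\xi=e^{-\Delta_0/(4\lambda)}$. In both cases $w_a(\gamma)\le\xi^2$ for $\gamma\ne a$.

We claim that for every $\Lambda>0$, if $\tau$ and $\lambda$ are small enough, then every law $\omega$ with $\omega(a)\ge1-\tau$ satisfies
$$\sum_\gamma\omega(\gamma)[\Delta(\gamma,a)+\mu(\gamma)]-\lambda H(\omega)\ge\Lambda|\omega-w_a|^2.\tag{8}$$

In the point-mass case, the left side is at least $\Delta_0/2-\lambda\log|\mathcal G|$, and the right side is at most $4\Lambda\tau^2$.

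In the other case, admissibility bounds the left side below by
$$\lambda D(\omega\|w_a)\ge\lambda\sum_{\gamma\ne a}d_+(\omega(\gamma),w_a(\gamma)),\qquad d_+(u,w)=u\log\frac uw-u+w\ge0.$$
Let $w\le\xi^2$. If $u\le\xi$, then $\lambda d_+(u,w)\ge\frac{\lambda}{2\xi}(u-w)^2$. If $\xi<u\le\tau$, then
$$\lambda d_+(u,w)\ge u\,(\Delta_0/4-\lambda)\ge\frac{\Delta_0/4-\lambda}{\tau}\,(u-w)^2.$$
Both coefficients can be made arbitrarily large. Since $|\omega-w_a|\le2\sum_{\gamma\ne a}|\omega(\gamma)-w_a(\gamma)|$, this proves (8).

**Step 2: A test function.** Let $\bar P=\bar Q_X$ and $t=|\bar P-\pi|$. Put
$$\ell(z)=\frac{\bar PV(z)}{\pi V(z)},\qquad\theta(x)=\sum_zV(z|x)\log\ell(z).$$
Then $D(\bar Q_Z\|\pi V)=\mathbb E_{\bar Q}\theta(X)$. By (V1) and (V2), $\ell$ is bounded away from $0$ and $\infty$, and $ct\le\max_z|\ell(z)-1|\le Ct$.

Let $\bar\theta(y)$ be the mean of $\theta$ on $y$. Define
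$$\psi_0(y)=\begin{cases}\theta(x),&y=\{x\},\\ \log\mathbb E_{\pi_yV}\,\ell,&|y|>1.\end{cases}$$
Then $0\le\psi_0-\bar\theta\le Ct^2$. For every $P$ supported on $y$,
$$\mathbb E_P\theta\le\psi_0(y)+D(PV\|\pi_yV)-\big(c|P-\pi_y|^2-Ct^2\big)^+.\tag{9}$$
This is trivial for a singleton. Otherwise,
$$\psi_0(y)+D(PV\|\pi_yV)-\mathbb E_P\theta=D(PV\|\nu),\qquad\nu=e^{-\psi_0(y)}\,\ell\cdot\pi_yV.$$
Since $|\nu-\pi_yV|\le Ct$, Pinsker's inequality and (V2) give (9).

For $\gamma\ne0$, the mean of $e^{\psi_0}$ over the cosets of $\gamma$ is $1$. For singletons, (V1) and strict convexity of the exponential give $e^{\theta(x)}\le\sum_zV(z|x)\ell(z)-ct^2$. Hence
$$\mathbb E_{\pi W}\,e^{\psi_0}\le1-2\kappa t^2,\qquad\kappa:=cp_0/2.\tag{10}$$

We now correct $\psi_0$ for $\lambda>0$. For a coset $y$ of $a$, let $Q_y^\lambda$ be the cell in which $X\sim\pi_y$ and $\Gamma\sim w_a$ are independent. Let $\psi_1$ solve
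$$\mathbb E_{Q_y^\lambda}\psi_1(Y)=\bar\theta(y)\qquad\text{for all }y.\tag{11}$$
The matrix of this linear system tends to the identity. So $\psi_1$ exists, and $|\psi_1-\bar\theta|\le o(1)\,t$.

Let $m(\gamma)$ be the mean of $\psi_1$ over the cosets of $\gamma$. Averaging (11) over the cosets of $a$ gives $\sum_\gamma w_a(\gamma)m(\gamma)=\mathbb E_\pi\theta$. The matrix $(w_a(\gamma))$ is stochastic and invertible, so $m\equiv\mathbb E_\pi\theta$. Therefore $\mathbb E_{\pi W}(\psi_1-\bar\theta)=0$. As $|\psi_0|\le Ct$, it follows that
$$\mathbb E_{\pi W}\,e^{\psi_0+\psi_1-\bar\theta}=\mathbb E_{\pi W}\,e^{\psi_0}+o(1)\,t^2.$$

Set $\psi=\psi_0+\psi_1-\bar\theta+\kappa t^2$. By (10), $\mathbb E_{\pi W}e^\psi\le1$ for small $\lambda$. The variational formula for divergence then gives $D(\bar Q_Y\|\pi W)\ge\mathbb E_{\bar Q}\psi(Y)$. It therefore suffices to prove, for every cell $Q$, that
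$$\Xi(Q):=\sigma(Q)+\mathbb E_Q[\psi(Y)-\theta(X)]\ge0.\tag{12}$$

**Step 3: Cells far from the zeros.** Since $\mu\ge0$, we have $\Xi(Q)\ge\Xi_0(Q,\bar P)-o(1)$, where
$$\Xi_0=I_Q(X;Y)-I_Q(X;Z)+\mathbb E_Q[\iota(\Gamma)+\psi_0(Y)-\theta(X)]+\kappa t^2.$$
This is continuous in $(Q,\bar P)$ and does not depend on $\lambda$ or $\mu$. Let $P_y$ be the law of $X$ given $Y=y$ under $Q$. By the chain rule and (6),
$$\Xi_0=I_Q(X;Y|Z)+\sum_yQ_Y(y)\big[D(P_yV\|\pi_yV)+\psi_0(y)-\mathbb E_{P_y}\theta\big]+\kappa t^2.$$
Every term is nonnegative, by (9).

Suppose $\Xi_0=0$. Then $t=0$, so $\theta=\psi_0=0$, and (V2) gives $P_y=\pi_y$ whenever $Q_Y(y)>0$. Also $I_Q(X;Y|Z)=0$, which by (V1) makes $X$ and $Y$ independent. Hence only one coset occurs. That is, $Q$ is one of the cells $Q_y^0$ in which $X\sim\pi_y$ and $Y=y$.

By compactness, for each fixed $\tau>0$ and all small $\lambda$, (12) holds whenever $|Q-Q_y^0|\ge\tau$ for every $y$.

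**Step 4: Removing inputs outside the coset.** Suppose $|Q-Q_y^0|<\tau$. Let $\eta=Q(X\notin y)$, and let $Q'$ be $Q$ conditioned on $X\in y$. Then $|Q'-Q_y^0|\le2\tau$.

The event $X\notin y$ implies $Y\ne y$, which has probability at most $\tau$. Conditioning on the indicator of $X\in y$ therefore gives
$$I_Q(X;Y)\ge(1-\eta)I_{Q'}(X;Y)+\eta\log\tfrac1\tau.$$
By (V1),
$$I_Q(X;Z)\le\mathbb E_QD(V(\cdot|X)\|Q'_Z)\le(1-\eta)I_{Q'}(X;Z)+C\eta.$$
The other terms of $\Xi$ are averages over $x$ of quantities that are at least $-C$ and depend only on $x$ and $Q_{Y|X=x}$. Hence
$$\Xi(Q)\ge(1-\eta)\,\Xi(Q')+\eta\big(\log\tfrac1\tau-C\big).$$
For small $\tau$, it remains to prove (12) for $Q'$.

**Step 5: Cells supported on a coset.** Let $y$ be a coset of $a$. Suppose that $P=Q_X$ is supported on $y$ and that $|Q-Q_y^0|\le2\tau$. Let $\omega_x$ be the law of $\Gamma$ given $X=x$, and put
$$r=|P-\pi_y|,\qquad v=\max_{x\in y}|\omega_x-w_a|.$$
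For small $\tau$ we have $P\ge\pi_y/2$ and $\omega_x(a)\ge1-C\tau$.

Given $Y$, the input lies in a set of size $|a\cap\Gamma|$. Therefore
$$I_Q(X;Y)\ge\mathbb E_Q\log\frac{|a|}{|a\cap\Gamma|}+Q_Y(y)\,D(P_y\|\pi_y)-D(P\|\pi_y).$$
Let $\tilde P=Q_Y(y)P_y+(1-Q_Y(y))\pi_y$. By convexity, applied twice,
$$Q_Y(y)\,D(P_y\|\pi_y)\ge D(\tilde P\|\pi_y)\ge D(P\|\pi_y)+\sum_{x\in y}(\tilde P-P)(x)\log\frac{P(x)}{\pi_y(x)}.$$
The logarithm is at most $Cr$ in absolute value. Also $P-\tilde P=u-|u|\pi_y$, where
$$u(x)=P(x)(1-\omega_x(a))=(1-w_a(a))P(x)+O(v).$$
Thus $|P-\tilde P|\le Cv+o(1)r$. Combine these estimates with (6), and apply (8) to each $\omega_x$. We get
$$\sigma(Q)\ge D(PV\|\pi_yV)+c\Lambda v^2-Cr\,(v+o(1)r).\tag{13}$$

Next, the laws of $Y$ under $Q$ and $Q_y^\lambda$ differ by at most $Cv+o(1)r$. Indeed, replacing each $\omega_x$ by $w_a$ changes the law by at most $v$. Replacing $P$ by $\pi_y$ then matters only when $\Gamma\ne a$, which has probability $o(1)$. Now use (11), together with $|\psi_1|\le Ct$ and $0\le\psi_0-\bar\theta\le Ct^2$. This gives
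$$\mathbb E_Q\psi(Y)\ge\psi_0(y)+(\kappa-C\tau)t^2-Ct\,(v+o(1)r).\tag{14}$$

Combining (9), (13) and (14),
$$\Xi(Q)\ge c\Lambda v^2+(cr^2-Ct^2)^++(\kappa-C\tau)t^2-C(r+t)(v+o(1)r).$$
Once $C\tau\le\kappa/2$, the second and third terms sum to at least $c'(r+t)^2$, where $c'>0$ depends only on $V$, $\mathcal G$ and $p_0$.

We fix the parameters in the following order. Choose $\Lambda$ so that
$$C(r+t)v\le c\Lambda v^2+\tfrac{c'}2(r+t)^2\qquad\text{for all }r,t,v\ge0.$$
Choose $\tau$ small enough for (8) and Steps 4 and 5. Finally, choose $\lambda_0$ small enough for Steps 1–3, and so that the $o(1)$ term above is at most $\frac{c'}2(r+t)^2$. Then (12) holds for every cell. ∎

### D. Converse for Theorem 4

Apply Theorem 2 with $\delta=\epsilon$ and a rate within $\epsilon$ of capacity. As in Sato's bound [21], we replace $Z$ by a variable $\tilde Z$ with the same law given $(J,X,S)$. We use a maximal coupling that depends on $J$, in the spirit of Marton [22].

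For any such $\tilde Z$,
$$\begin{aligned}\Omega&\le I(J,X;Y|\tilde Z,S)-I(J;Y|X,S)\\&\le H(Y|\tilde Z)-H(Y|X,S)+I(Y;\tilde Z|J,X,S).\end{aligned}\tag{15}$$

Given $(j,x,s)$, draw a symbol $E$ that equals each $y\ne x$ with probability
$$\min\{p(y|j,x,s),\,V(y|x,s)\},$$
and equals $x$ otherwise. If $E\ne x$, set $Y=\tilde Z=E$. If $E=x$, draw $Y$ and $\tilde Z$ independently from their residual laws.

Let $e_Y$, $e_Z$ and $e_0$ be the probabilities that $Y$, $\tilde Z$ and $E$ differ from $X$. All three are $O(\epsilon)$, and $\Pr(Y\ne\tilde Z)\le e_Y+e_Z-2e_0$. Fano's inequality, with $u\log\frac1u\le u\log\frac1\epsilon+\epsilon$, gives
$$\begin{aligned}H(Y|\tilde Z)&\le(e_Y+e_Z-2e_0)\log\tfrac1\epsilon+O(\epsilon),\\ I(Y;\tilde Z|J,X,S)\le H(E|X)&\le e_0\log\tfrac1\epsilon+O(\epsilon).\end{aligned}$$
Also $H(Y|X,S)=e_Y\log\frac1\epsilon+O(\epsilon)$. So (15) yields
$$\Omega\le(e_Z-e_0)\log\tfrac1\epsilon+O(\epsilon).$$

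For each $(s,x,y)$ with $y\ne x$, consider the event $p(y|J,x,s)<V(y|x,s)$. Let $g$ be its probability given $(X,S)=(x,s)$, and let $f$ be its probability given $(X,S,Y)=(x,s,y)$. Conditional probabilities on null events are set to $\frac12$. Then
$$e_Z-e_0=\epsilon\sum p(s)p(x|s)\,(\beta g-\alpha f).$$
By data processing,
$$R_f\ge I(J;Y|X,S)=\mathbb ED(P_{J|X,S,Y}\|P_{J|X,S})\ge\epsilon\sum p(s)p(x|s)\,\alpha\,d(f\|g).$$
We have shown that
$$C_s\le H(S)-I(S;Z)+R_f+\epsilon\log\tfrac1\epsilon\sum p(s)p(x|s)(\beta g-\alpha f)+O(\epsilon),$$
and also that $C_s\le I(X;Y|S)+O(\epsilon)$.

Section V-C gives $C_s\ge H(S)+R_f-o(1)$. Hence $I(S;Z)\to0$ and $\liminf I(X;Y|S)\ge H(S)+\bar R_f$.

From any sequence $\epsilon\to0$, extract a subsequence on which $p(x|s)$, $f$ and $g$ converge. In the limit $X=Y=Z$, so $X$ is independent of $S$, and its law $P$ satisfies the first constraint in (5). The second constraint follows by lower semicontinuity. The limiting coefficient of $\epsilon\log\frac1\epsilon$ is therefore at most $\Phi$. ∎

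## VII. Special Cases

### A. A Public Layer Inside the Channel

The scheme of Section V-B uses the public link at a rate below $R_f+\log|\mathcal X|$. The link can thus be replaced by a component of the input, of at least that rate, which both receivers see without noise. Theorem 3 then gives $C_s(R_f)$ for the enlarged channel, in the model of [5], [1] with no additional resource.

### B. No Feedback

With $R_f=0$, Theorem 4 gives the low-noise capacity in the setting of Chia and El Gamal [6], for independent noises and $H(S)<\log|\mathcal X|$. The coefficient is
$$\Phi=\max_{H(P)\ge H(S)}\ \sum_{s,\,x,\,y\ne x}p(s)P(x)\,(\beta-\alpha)^+.$$

### C. Feedback Much Faster Than the Error Rate

If $R_f/\epsilon\to\infty$, we may take $f=0$ and $g=1$ in (4). Bob's error rates $\alpha$ then disappear from $\Phi$. This happens even when $R_f$ is a vanishing fraction of $H(Y|X,S)$, the rate needed to return his output.

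### D. Frequent Erasures and Slow Feedback

Some restriction on $R_f$ is necessary in Theorem 3(a). In the erasure example of Section IV-E, the right side of (3) at $R_f=0$ equals $(h(p_z)-\epsilon\log2)^+$, which is zero for $\epsilon$ near $1$. However, a Bernoulli$(\eta)$ input achieves
$$I(X;Y)-I(X;Z)=(1-\epsilon)h(\eta)-O(\eta),$$
which is positive for small $\eta$.

## VIII. Conclusions

With independent noises, secure feedback can serve as a key and also tell Alice which parts of her transmission to keep. For the fading channels of Theorem 3, with a public forward link and in the stated ranges, the best report is a rate-distortion code for the state. No interactive strategy improves on it. For low-noise channels with causal state, below saturation, Theorem 4 gives the value of the best report to first order.

Three problems remain open: finding the least threshold $R_0$, determining the capacity below it, and obtaining an exact formula without a public forward layer.
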